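# The Number of Shape Matrices Needed for a Random Intensity Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multileaf collimator realizes an intensity matrix as a positive linear combination of shape matrices. Standard test problems are $m\times n$ matrices with independent entries, uniform on $\{1,\dots,H\}$. We determine how many shape matrices such a problem needs when interleaf motion is excluded. If $n$ and $H$ tend to infinity, and $m$ is at least $\log_2(nH)$ and polynomially bounded in $n$, then with high probability the minimum is
$$\left(\tfrac12+o(1)\right)n\left(\log_{3/2}\log_2H+\log_nH\right).$$
For each fixed $\varepsilon>0$, a polynomial algorithm finds, with high probability, one decomposition that is within a factor $1+\varepsilon$ of both this number and the minimal beam-on time. It is therefore almost optimal in treatment time for every constant set-up time. For polynomially bounded $H$, the iterated logarithm is caused by the interleaf constraint, without which $O(n)$ shape matrices suffice. Decompositions whose coefficients are powers of two need $\Omega(n\log H)$.

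## 1 Introduction

In intensity modulated radiation therapy, the treatment plan prescribes an intensity matrix for each position of the gantry. A multileaf collimator (MLC) delivers this matrix in a series of exposures. During each exposure, every row of the beam is partly covered by a left and a right leaf. The treatment time consists of the beam-on time, which is the sum of the exposure times, and the time needed to move from one leaf configuration to the next.

[Boland et al., 2002] showed that the beam-on time can be minimized in polynomial time when opposite leaves in adjacent rows may not pass each other. They tested their method on random $10\times10$ matrices with entries in $\{1,\dots,15\}$, and reported an effect that they could not explain. Their solutions still beat the competing heuristics after a fixed set-up time had been charged for each shape matrix, although their model ignores set-ups.

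This raises a question about the test problems themselves. How many shape matrices does a random intensity matrix need, and must beam-on time be given up to attain that number?

We answer both parts asymptotically. Throughout, $A=(a_{ij})$ is an $m\times n$ matrix with independent entries, uniform on $\{1,\dots,H\}$, unless stated otherwise. Logarithms without a base are binary. The parameters $m$ and $H$ depend on $n$, and for some constant $d$ we assume
$$n\to\infty,\qquad H\to\infty,\qquad \log(nH)\le m\le n^d. \tag{1}$$
This includes square matrices with $H\le 2^n/n$. An event holds *with high probability* (w.h.p.) if its probability tends to one. Put
$$\Lambda=\log H,\qquad \nu=\log n,\qquad \kappa=\log_{3/2}\Lambda+\Lambda/\nu . \tag{2}$$

We show that w.h.p. the least number of shape matrices is $(1+o(1))\kappa n/2$. For polynomially bounded $H$, this is about $1.233\,n\ln\ln H$. The lower bound allows arbitrary positive real coefficients. The upper bound is attained, up to any fixed factor $1+\varepsilon$, by an integer decomposition whose beam-on time is within the same factor of the minimum.

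Section 2 introduces the model and reviews earlier work. Section 3 proves the lower bound, and Section 4 develops the algorithm. In Section 5 we draw the consequences for treatment time and compare the result with two other classes of decompositions.

## 2 Shape Matrices and Their Decompositions

Number the vertical grid lines of the beam head $0,\dots,n$. A leaf configuration assigns to each row $i$ an interval $[x_i,y_i]$ of grid lines, and exposes the cells $(i,j)$ with $x_i<j\le y_i$. We call $x_i$ and $y_i$ the left and right **ends** in row $i$. The row is closed if $x_i=y_i$. Interleaf motion is excluded by the condition
$$[x_i,y_i]\cap[x_{i+1},y_{i+1}]\ne\emptyset\qquad (i=1,\dots,m-1). \tag{3}$$
These are constraints (14) and (15) of [Boland et al., 2002], whose leaf positions are $l=x_i$ and $r=y_i+1$.

The $(0,1)$ matrix of exposed cells of such a configuration is a **shape matrix**, or shape for short. A **decomposition** is a representation $A=\sum_{k=1}^K\alpha_kS_k$ with shapes $S_k$ and weights $\alpha_k>0$. Its **beam-on time** is $\sum_k\alpha_k$. We write $B(A)$ for the minimal beam-on time and $K(A)$ for the minimal number of shapes. Zero shapes can be discarded, so all weights may be assumed to be at most $H$.

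Put $a_{i0}=0$. For a **position** $(i,j)$, where $1\le i\le m$ and $0\le j<n$, define the jump $d_{ij}=a_{i,j+1}-a_{ij}$. In any decomposition,
$$d_{ij}=\sum_{\text{left ends at }(i,j)}\alpha_k-\sum_{\text{right ends at }(i,j)}\alpha_k . \tag{4}$$

**Example 2.1** *Three shapes make every entry of the following matrix divisible by four:*
$$\begin{aligned}\begin{pmatrix}5&7&10&10&9&6\\7&4&10&6&7&9\end{pmatrix}
={}&1\begin{pmatrix}1&1&1&1&0&0\\0&1&1&1&1&1\end{pmatrix}
+2\begin{pmatrix}0&1&1&1&1&1\\0&0&1&1&1&0\end{pmatrix}\\
&+3\begin{pmatrix}0&0&1&1&1&0\\1&1&1&1&0&0\end{pmatrix}
+4\begin{pmatrix}1&1&1&1&1&1\\1&0&1&0&1&2\end{pmatrix}.\end{aligned}$$
*All their intervals contain the central grid line, so (3) holds however the ends are arranged. Each end corrects one jump modulo four.*

Wider groups of this kind remove more binary digits per end, but their shapes overlap more and need larger entries. Informally, suppose that the entries are multiples of $H/R$. To gain a further factor $q$, we use about $q$ overlapping shapes of weight up to $qH/R$. Their total weight, about $q^2H/R$, must fit under the smallest of about $q$ entries, which is about $H/q$. This allows $q\approx R^{1/3}$, so $R$ is replaced by $R^{2/3}$. This is where the base $3/2$ in (2) comes from.

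We shall need the following description of $B(A)$. For a nonnegative integer matrix $A$, form a digraph with nodes $(i,j)$, $1\le i\le m$, $0\le j\le n$. Horizontal arcs $(i,j-1)\to(i,j)$ have weight $\max\{0,a_{ij}-a_{i,j-1}\}$. For $j\ge1$, vertical arcs $(i,j)\to(i\pm1,j)$ have weight $-a_{ij}$. Paths do not repeat nodes.

**Lemma 2.2** ([Kalinowski, 2005]) *$B(A)$ is the largest weight of a path from column $0$ to column $n$. In particular, $B(A)\le n\max a_{ij}$. A decomposition into $B(A)$ shapes of weight one can be found in time polynomial in $m$, $n$ and $B(A)$.*

*Proof.* We recall the argument, which also covers real weights. Given a decomposition, let $F(i,j)$ be the total weight of the shapes with $x_i<j$. Those with $y_i<j$ have total weight $F(i,j)-a_{ij}$. Both quantities are nondecreasing in $j$, and (3) gives $F(i\pm1,j)\ge F(i,j)-a_{ij}$. Thus $F$ increases along each arc by at least the weight of that arc. Hence no path weight exceeds the beam-on time.

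Conversely, let $F(i,j)$ be the largest weight of a path from column $0$ to $(i,j)$. The same monotonicity and inequalities hold. For $\tau=1,\dots,\max_iF(i,n)$, define a configuration by
$$x_i=|\{j\ge1:F(i,j)<\tau\}|,\qquad y_i=|\{j\ge1:F(i,j)-a_{ij}<\tau\}|.$$
It satisfies (3), and cell $(i,j)$ is exposed for exactly $a_{ij}$ values of $\tau$. ∎

Minimal beam-on time is thus well understood; see also [Baatar et al., 2005] and [Engelbeen and Fiorini, 2010]. Minimizing the number of shapes is strongly NP-hard, even for one row [Baatar et al., 2005]. The two objectives can also conflict, as the small example of [Lust and Teghem, 2010] shows in the model without (3).

The method of [Xia and Verhey, 1998] uses powers of two as weights. Treating each binary digit of each column separately gives $K(A)\le n\lceil\log(H+1)\rceil$. The worst-case matrices of [Biedl et al., 2009, Lemma 4], which have $H$ rows, need $\Omega(n\log H)$ shapes even without (3). For the model without (3), [Luan et al., 2007] and [Biedl et al., 2009] obtain $O(\log H)$-approximations from digit expansions. Our algorithm also works digit by digit, but its radix changes from stage to stage.

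Random matrices have served as benchmarks in many studies, including [Xia and Verhey, 1998] and [Que, 1999]. We know of no earlier determination of even the order of $K(A)$ for them.

## 3 A Lower Bound on the Number of Shape Matrices

In this section we show that a decomposition with too few shapes would give a short description of $A$. Small entries keep shapes of large weight narrow. By (3), narrow shapes move slowly from row to row, so their approximate locations are cheap to describe. At a position with few ends, locating some of them exactly then reveals more about the jump than it costs.

Fix $0<\varepsilon<1/2$. Choose constants $r>3/2$ and $\gamma$ with
$$\frac{\log(3/2)}{\log r}\ge1-\frac\varepsilon2,\qquad \frac12<\gamma<\min\{1,r-1\},$$
and put $\theta=1/\gamma<2$. Call a shape **heavy** if its weight exceeds one. Let $\ell_{ik}$ be the number of cells exposed by shape $k$ in row $i$.

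**Lemma 3.1** *W.h.p., every decomposition of $A$ satisfies*
$$\sum_{k\text{ heavy}}\ \sum_{i=1}^m\alpha_k\ell_{ik}^{\theta}\le\kappa mnH. \tag{5}$$

*Proof.* For each power of two $w\le n$, cut every row into consecutive blocks of $w$ cells, ignoring an incomplete last block. An interval of $\ell\ge1$ cells contains a block whose length $w$ satisfies $2w-1\le\ell<4w-1$.

Let $a(Q)$ be the smallest entry in a block $Q$. The heavy shapes exposing all of $Q$ have total weight at most $a(Q)$, and there are none if $a(Q)=1$. Their total weight is therefore at most $2(a(Q)-1)$. So the left side of (5) is at most
$$Z=\sum_w(4w)^\theta\sum_{|Q|=w}2(a(Q)-1),$$
which depends only on $A$. We have
$$\mathbb E[a(Q)-1]=\sum_{t=1}^{H-1}(1-t/H)^w\le H/w.$$
Hence $\mathbb EZ=O(mnH\sum_ww^{\theta-2})=O(mnH)$. Since $\kappa\to\infty$, Markov's inequality completes the proof. ∎

Now consider a decomposition that satisfies (5) and has
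$$K\le(1-2\varepsilon)\kappa n/2. \tag{6}$$
For each heavy shape, put
$$\beta_k=\lfloor\alpha_k\rfloor,\qquad w_k=\min\{\lceil(H/\beta_k)^\gamma\rceil,\ n+1\}.$$
Its coarse interval in row $i$ is $[\lfloor x_i/w_k\rfloor,\lfloor y_i/w_k\rfloor]$. The **outline** of the decomposition lists the numbers $\beta_k$ and all coarse intervals of the heavy shapes.

**Lemma 3.2** *For large $n$, the decompositions satisfying (5) and (6), taken over all matrices $A$, have at most $2^{11\kappa mn}$ different outlines.*

*Proof.* Let $\lambda_{ik}$ be the number of integers in the coarse interval. If $w_k=n+1$, then $\lambda_{ik}=1$. Otherwise $w_k^\theta\ge H/\alpha_k$, and
$$\lambda_{ik}\le2+\ell_{ik}/w_k\le3+\alpha_k\ell_{ik}^\theta/H.$$
By (5) and (6), $\sum_{i,k}\lambda_{ik}\le3\kappa mn$.

There are at most $2^{\kappa mn}$ choices for the number of heavy shapes. By (1), the $\beta_k$ and the left coarse ends in the first row allow at most $(H(n+1))^{\kappa n/2}\le2^{\kappa mn}$ choices. The positive integers $\lambda_{ik}$ are determined by their set of partial sums, giving at most $2^{3\kappa mn}$ choices.

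Finally, consecutive coarse intervals of a shape intersect, by (3). Given the interval in row $i-1$, the one in row $i$ has at most $\lambda_{i-1,k}+\lambda_{ik}-1\le2^{\lambda_{i-1,k}+\lambda_{ik}}$ possible locations. This contributes a factor of at most $2^{6\kappa mn}$. ∎

Every row contains $2K$ ends. By (6), at most $(1-2\varepsilon)n/(1-\varepsilon)\le(1-\varepsilon)n$ positions in a row carry more than $(1-\varepsilon)\kappa$ ends. Let $E$ be the set of positions carrying at most $(1-\varepsilon)\kappa$ ends. Then $|E|\ge\varepsilon mn$.

Put $g=16\kappa/\varepsilon$, and note that $g=o(\Lambda)$. At each position of $E$, start with $s=g$ and repeat the following step for as long as possible:

> Select a previously unselected end at this position whose shape has weight $\alpha_k>H2^{-s}$, and increase $s$ by $\log w_k$.

As long as $s\le\Lambda$, the selected shape is heavy, so $w_k$ is defined.

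**Lemma 3.3** *For large $n$, the value of $s$ never exceeds $\Lambda$.*

*Proof.* Let $s_0=g,s_1,\dots$ be the successive values, and suppose that $s_u$ is the first one above $\Lambda$. For $v<u$, the shape selected at value $s_v$ has $H/\beta_k<2^{s_v+1}$. Thus $\log w_k\le\min\{\gamma s_v+2,\ \nu+1\}$. Since $s_v\ge g\to\infty$,
$$s_{v+1}\le\min\{rs_v,\ s_v+\nu+1\}.$$

Let $\mu=\min\{\Lambda,\nu\}$ and $u_0=\max\{0,\lfloor\log_r(\mu/g)\rfloor\}$. During the first $u_0$ steps, $s$ is at most $\max\{g,\mu\}\le\Lambda$. Therefore $u>u_0$ and
$$\Lambda<g+\nu+(u-u_0)(\nu+1).$$
Using $\mu\ge\Lambda/\kappa$, we obtain
$$u\ge\log_r\Lambda-\log_r(g\kappa)-2+\frac{\Lambda-g}{\nu+1}\ge\left(1-\frac\varepsilon2-o(1)\right)\kappa.$$
But the position carries at most $(1-\varepsilon)\kappa$ ends, a contradiction. ∎

Write $s_{ij}\le\Lambda$ for the final value at $(i,j)\in E$. Every unselected end there has weight at most $H2^{-s_{ij}}$. Rounding a selected weight changes it by less than $1\le H2^{-s_{ij}}$. With the signs from (4), it follows that
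$$\Bigl|d_{ij}-\sum_{\text{selected at }(i,j)}\pm\beta_k\Bigr|\le\kappa H2^{-s_{ij}}\qquad((i,j)\in E). \tag{7}$$

We now count. A **certificate** consists of

- one of the outlines counted in Lemma 3.2;
- a set $E$ of at least $\varepsilon mn$ positions;
- a selection of ends of the listed shapes, each with an exact location that lies in $E$ and agrees with the outline.

We require that $s_{ij}:=g+\sum_{\text{selected at }(i,j)}\log w_k$ be at most $\Lambda$ throughout $E$. A matrix **matches** the certificate if it satisfies (7). We have seen that a decomposition with (5) and (6) yields a certificate matched by $A$.

Fix a certificate. Each condition in (7) admits at most $3\kappa H2^{-s_{ij}}$ integer values of $d_{ij}$. Reveal the entries of each row from left to right. Given the past, a jump takes any particular value with probability at most $1/H$. Hence $A$ matches with probability at most
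$$(3\kappa2^{-g})^{|E|}\prod_{\text{selected ends}}\frac1{w_k}.$$

Sum this bound over all certificates. Given the outline, each end is either unselected, or is selected with at most $w_k$ possible locations, each contributing a factor $1/w_k$. There are at most $\kappa mn$ ends, so these choices together contribute at most $2^{\kappa mn}$. There are at most $2^{\kappa mn}$ sets $E$. Since $3\kappa\le2^{2\kappa}$, the sum is at most
$$2^{13\kappa mn}(3\kappa2^{-g})^{\varepsilon mn}\le2^{13\kappa mn}\,2^{-14\kappa mn}\to0.$$
Together with Lemma 3.1, and after renaming $\varepsilon$, this proves the following result.

**Theorem 3.4** *Assume (1) and fix $\varepsilon>0$. W.h.p., every decomposition of $A$ with positive real weights and without interleaf motion has at least $(1-\varepsilon)\kappa n/2$ shape matrices.*

## 4 A Decomposition Algorithm

The algorithm works in stages. At the start of stage $t$, the undelivered part of $A$, called the **residual**, is nonnegative and divisible by an integer $\delta_t$. The stage subtracts about $n/2$ weighted shapes and leaves a residual divisible by $\delta_{t+1}$. Most of the matrix is treated as in Example 2.1. The remaining places are served by a few shapes that travel from one such place to the next.

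Fix $0<\eta\le1/40$. Let $q_0$ be a power of two that is sufficiently large in terms of $\eta$, and let $n$ be sufficiently large. Starting from $\delta_1=1$, put $R_t=H/\delta_t$, and let $q_t$ be the largest power of two with
$$q_t\le\min\{R_t^{1/(3+3\eta)},\ n^{1/(1+2\eta)}\}. \tag{8}$$
Further, put
$$\delta_{t+1}=q_t\delta_t,\qquad w_t=\lceil q_t^{1+\eta}\rceil,\qquad D_t=5w_t\delta_{t+1}.$$
Stages are carried out as long as $q_t\ge q_0$. If $T$ is the last stage, then $R_{T+1}<q_0^4$. The number $D_t$ will bound the amount that stage $t$ takes from any cell. Define
$$J_t=\{a\in\mathbb Z:\ 2D_t\le a<\delta_{t+1}\lfloor H/\delta_{t+1}\rfloor\}.$$

**Lemma 4.1**

*(a) $D_{t+1}\ge2D_t$ for $t<T$, and $2D_T\le\eta H$. In particular, $J_1\supseteq\dots\supseteq J_T$.*

*(b) $T\le(1+O(\eta))\kappa$, with an absolute implied constant.*

*Proof.* (a) By (8), $R_{t+1}\ge R_t^{2/3}$, so $q_{t+1}\ge q_t^{2/3}/2$. Hence
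$$\frac{D_{t+1}}{D_t}=\frac{q_{t+1}w_{t+1}}{w_t}\ge\frac{q_t^{(1-\eta)/3}}{2^{3+\eta}}\ge2.$$
Also, $2D_T=10w_Tq_TH/R_T\le20H/q_T\le\eta H$. The upper limits of the $J_t$ do not increase, because each $\delta_t$ divides the next.

(b) Put $\rho_t=\log R_t$. If $\rho_t\ge3\nu$, the stage decreases $\rho_t$ by at least $\nu/(1+2\eta)-1\ge\nu/(1+3\eta)$. There are at most $(1+3\eta)\Lambda/\nu$ such stages. If $\rho_t<3\nu$, then
$$\rho_{t+1}\le\rho_t-\frac{\rho_t}{3+6\eta}+1\le\left(\frac23+\eta\right)\rho_t,$$
since $\rho_t\ge\log q_0\ge3/\eta$. There are at most $1+(1+O(\eta))\log_{3/2}\Lambda$ stages of this kind. ∎

We now describe stage $t$, omitting the index where possible. Divide the columns into $N=\lfloor n/(2w)\rfloor$ blocks of width $2w$, with fewer than $2w$ columns left over. The part of row $i$ in block $b$ is the **site** $(i,b)$.

For either half of a site, let $u_1,\dots,u_w$ be the residual entries divided by $\delta_t$, read from the outer edge towards the center. With $u_0=0$, put
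$$\xi_j=(u_j-u_{j-1})\bmod q\qquad(j=1,\dots,w).$$
A site is **good** if

- all its *original* entries $a_{ij}$ lie in $J_t$, and
- in each half, every nonzero value occurs at most $L=\lceil(1+\eta)w/q\rceil$ times among the $\xi_j$.

All other sites are **bad**.

To reach the bad sites we use tracks. A **track** is a sequence $z_0,\dots,z_m$ of block numbers. In row $i$ it stays if $z_{i-1}=z_i$. Otherwise it moves, and crosses every block boundary between $z_{i-1}$ and $z_i$. A family of tracks is **admissible** if

- (T1) a boundary is crossed in row $i$ only if the two sites next to it in that row are good;
- (T2) each boundary is crossed by at most one track in each row;
- (T3) for each bad site $(i,b)$, some track has $z_{i-1}=z_i=b$.

The next lemma combines the construction in Lemma 2.2 with a first moment count of paths, as used for Lipschitz percolation by [Dirr et al., 2010].

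**Lemma 4.2** *For any set of bad sites, an admissible family can be computed in polynomial time. Suppose that the bad sites are random and that, for some $0<p\le1/256$, every set $U$ of sites is entirely bad with probability at most $p^{|U|}$. Then, with probability at least $1-1/(mn)$, the number $M$ of tracks satisfies*
$$M\le9Np^{1/4}+\ln((m+1)mn).$$

*Proof.* Form a digraph on the nodes $(i,b)$, $0\le i\le m$, $0\le b\le N$. The horizontal arc $(i,b-1)\to(i,b)$ has weight $1$ if $(i,b)$ is a bad site, and weight $0$ otherwise. For $0<b<N$, join $(i-1,b)$ and $(i,b)$ by vertical arcs in both directions. They have weight $0$ if site $(i,b)$ or site $(i,b+1)$ is bad, and weight $-1$ otherwise. No cycle has positive weight.

Let $h(i,b)$ be the largest weight of a path from column $0$ to $(i,b)$. Put $M=\max_ih(i,N)$, and raise all the values $h(i,N)$ to $M$. Then:

- $h(i,0)=0$ and $h(i,b)\ge h(i,b-1)$, with strict inequality if $(i,b)$ is bad;
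- $|h(i,b)-h(i-1,b)|\le1$, and the difference is zero if $(i,b)$ or $(i,b+1)$ is bad.

For $\tau=1,\dots,M$, define track $\tau$ by $z_i=\min\{b:h(i,b)\ge\tau\}$. In row $i$, exactly $|h(i,b)-h(i-1,b)|$ tracks cross the boundary after block $b$. This gives (T1) and (T2). At a bad site $(i,b)$, track $h(i,b)$ satisfies (T3).

Consider a path from column $0$ to column $N$ with $V$ vertical arcs. Its weight depends on a fixed set of at most $N+2V$ sites, and each site affects at most three of its arcs. If $X$ of these sites are bad, the weight is at most $3X-V$. Put $\zeta=p^{-1/4}\ge4$. Expanding the product of the factors $1+(\zeta^3-1)\mathbf 1_{\{\text{site is bad}\}}$ gives
$$\mathbb E\,\zeta^{3X-V}\le\zeta^{-V}(1+\zeta^3p)^{N+2V}\le(1+1/\zeta)^N(2/\zeta)^V.$$
A path is determined by its first row and by the direction and length of its vertical run in each column. Therefore
$$\mathbb E\,\zeta^M\le(m+1)(1+1/\zeta)^N\Bigl(1+2\sum_{v\ge1}(2/\zeta)^v\Bigr)^N\le(m+1)e^{9N/\zeta}.$$
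Markov's inequality and $\zeta\ge e$ give the claim. ∎

The stage computes these tracks and subtracts three kinds of shapes. All choices are made by a fixed rule.

**Central shapes.** For each block and each $v=1,\dots,q-1$, take $L$ shapes of weight $v\delta_t$. At a bad site, close all of them on the central grid line of the block.

At a good site, assign to each index $j$ of the left half with $\xi_j\neq0$ a different shape of weight $\xi_j\delta_t$. Put its left end at the outer edge of the $j$th cell. All remaining left ends go on the central line. Place the right ends in the same way, using the right half.

Every interval contains the central line, so (3) holds. The $j$th cell of either half receives $\delta_t(\xi_1+\dots+\xi_j)$. This amount is congruent to its residual modulo $\delta_{t+1}$, and is at most $w\delta_{t+1}$.

**Traveling shapes.** For each track and each offset $c=1,\dots,2w$, take $\log q$ shapes of weights $\delta_t,2\delta_t,\dots,(q/2)\delta_t$, and one extra shape of weight $\delta_t$. The weights in this group sum to $\delta_{t+1}$. Let $f_i=2w(z_i-1)+c-1$ be the grid line just to the left of the $c$th cell of block $z_i$.

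In a row where the track moves, all shapes of the group use the interval between $f_{i-1}$ and $f_i$. In a row where it stays, they are closed at $f_i$, with one exception. For each bad site, designate one track satisfying (T3). In its group with offset $c$, open the interval $[f_i,f_i+1]$ in those of the first $\log q$ shapes that give the binary expansion of that cell's residual modulo $\delta_{t+1}$.

The interval in row $i$ always contains $f_{i-1}$ and $f_i$, so (3) holds. By (T1), moving groups expose only good sites. By (T2), at most two moving tracks touch any site. A cell of a good site therefore receives a *multiple* of $\delta_{t+1}$, of size at most $4w\delta_{t+1}$. A cell of a bad site receives exactly its residual modulo $\delta_{t+1}$.

**Shapes for the leftover columns.** For each such column, $\log q$ shapes deliver the binary digits of the residual modulo $\delta_{t+1}$. They are closed at the left edge of the column in all rows where they are not needed.

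**Lemma 4.3** *After stage $t$, the residual is nonnegative and divisible by $\delta_{t+1}$. No cell has lost more than $2D_t$ in stages $1,\dots,t$ together.*

*Proof.* Divisibility follows from the construction. Each cell loses at most $D_t$ in stage $t$, and $D_1+\dots+D_t\le2D_t$ by Lemma 4.1. A cell in a good site has original entry at least $2D_t$, so it remains nonnegative. Every other cell loses exactly its remainder modulo $\delta_{t+1}$. ∎

The residual depends on the earlier stages in a complicated way. However, those stages have seen very little of the digits that stage $t$ examines.

**Lemma 4.4** *W.h.p., every stage uses at most $(1+2\eta)n/2$ shapes.*

*Proof.* Fix $t\le T$. Let $\mathcal F$ be the information consisting of the values $a_{ij}\bmod\delta_t$ and the indicators of $a_{ij}\in J_{t'}$ for $t'\le t$. By induction on the stages, $\mathcal F$ determines all shapes subtracted before stage $t$.

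Given $\mathcal F$, the entries remain independent. Since the sets $J_{t'}$ are nested, an entry in $J_t$ is uniform on one residue class modulo $\delta_t$ within $J_t$. Both limits of $J_t$ are multiples of $\delta_{t+1}$. Hence the residual of this entry, divided by $\delta_t$, is uniform modulo $q$.

It follows that, at the sites whose original entries all lie in $J_t$, the $\xi_j$ are conditionally independent and uniform. By the Chernoff bound, these sites are bad, conditionally independently, each with probability at most
$$2q\exp(-\eta^2q^\eta/3)\le q^{-\eta}.$$
An entry lies outside $J_t$ with probability at most $11wq/R_t$. Thus sites contain such an entry independently, each with probability at most
$$22w^2q/R_t\le88q^{3+2\eta}/R_t\le88q^{-\eta}.$$

For a set $U$ of sites, sum over the subsets of $U$ on which an entry outside $J_t$ occurs. This shows that all of $U$ is bad with probability at most $p^{|U|}$, where $p=89q^{-\eta}\le1/256$. Since $T\le\Lambda\le m$, the bound of Lemma 4.2 holds in all stages with probability at least $1-1/n$.

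The number of central shapes is at most $NqL\le(1+\eta+q^{-\eta})n/2$. The number of other shapes is at most
$$2w(M+1)(\log q+1)\le9np^{1/4}(\log q+1)+O(w\log^2n).$$
Here $w\le2n^{(1+\eta)/(1+2\eta)}$, so the last term is $o(n)$ uniformly in $t$. For large $q_0$ and $n$, the right side is at most $\eta n/4$, and $q^{-\eta}\le\eta/2$. The claim follows. ∎

Let $A'$ be the residual after stage $T$. To finish, apply Lemma 2.2 to $A'/\delta_{T+1}$, whose entries are less than $q_0^4$. This decomposes $A'$ into at most $q_0^4n$ shapes, with beam-on time exactly $B(A')$.

By Lemmas 4.1 and 4.3, all entries of $A-A'$ lie in $[0,\eta H]$. Decreasing entries can increase the minimal beam-on time, so one more estimate is needed.

**Lemma 4.5** *W.h.p., $B(A)\ge nH/7$ and $B(A')\le B(A)+41\eta nH$.*

*Proof.* In the digraph of Lemma 2.2, the path along the first row has expected weight at least $(1/6-o(1))nH$ and variance $O(nH^2)$. This gives the first claim.

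There are at most $m3^{n+V}$ paths from column $0$ to column $n$ with $V$ vertical arcs. The tails of these arcs are distinct cells. Each $a_{ij}/H$ stochastically dominates a uniform variable on $[0,1]$. So the entries at the tails sum to less than $VH/20$ with probability at most $(V/20)^V/V!\le(e/20)^V$. Since $3e/20<1/2$, w.h.p. this happens for no path with $V>40n$.

With respect to $A'$, every path with $V>40n$ then has weight at most $nH-VH(1/20-\eta)<0$. A longest path for $A'$ therefore has at most $41n$ arcs. Passing from $A'$ to $A$ changes the weight of each arc by at most $\eta H$. ∎

By Lemmas 4.1 and 4.4, w.h.p. the total number of shapes is at most
$$T(1+2\eta)n/2+q_0^4n=(1+O(\eta))\kappa n/2.$$
Stage $t$ uses at most $n$ shapes, each of weight less than $\delta_{t+1}$. All stages together thus take beam-on time at most $2n\delta_{T+1}\le2\eta nH$. By Lemma 4.5, the total beam-on time is at most
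$$B(A)+43\eta nH\le(1+301\eta)B(A).$$
There are at most $m$ stages, and each runs in polynomial time. Choosing $\eta$ small, we obtain our main algorithmic result.

**Theorem 4.6** *For each fixed $\varepsilon>0$, there is a deterministic polynomial time algorithm, with input $A$ and $H$, that has the following property under (1). W.h.p., it returns a decomposition of $A$ with integer weights and without interleaf motion, which has at most $(1+\varepsilon)\kappa n/2$ shape matrices and beam-on time at most $(1+\varepsilon)B(A)$.*

## 5 Treatment Time and Comparisons

With a constant set-up time $T_c\ge0$, the treatment time of a decomposition is $\sum_k\alpha_k+(K-1)T_c$. It is always at least $B(A)+(K(A)-1)T_c$. Theorems 3.4 and 4.6, applied with a smaller value of $\varepsilon$, therefore give the following result.

**Theorem 5.1** *Under (1), the ratio $K(A)/(\kappa n/2)$ tends to one in probability. For each fixed $\varepsilon>0$, a polynomial time algorithm finds w.h.p. a decomposition whose treatment time is within a factor $1+\varepsilon$ of the optimum, simultaneously for all $T_c\ge0$.*

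We compare this first with methods which, like that of [Xia and Verhey, 1998], use only the weights $1,2,4,\dots$.

**Proposition 5.2** *Under (1), w.h.p. every decomposition of $A$ with weights in $\{1,2,4,\dots\}$ has at least $n\Lambda/80$ shape matrices. This remains true if (3) is dropped.*

*Proof.* Put $u=\lfloor\Lambda/20\rfloor$. For large $H$, the number of integers that are signed sums of at most $u$ admissible weights is at most
$$\binom{2\lfloor\Lambda\rfloor+2+u}{u}\le120^{u}\le H^{1/2}.$$
Each jump in the first row is one of these integers with probability at most $H^{-1/2}$. By Markov's inequality and (4), w.h.p. at least $n/2$ positions of that row carry more than $\Lambda/20$ ends. Hence $2K\ge n\Lambda/40$. ∎

For polynomially bounded $H$, such methods therefore use too many shapes by a factor $\Omega(\log H/\log\log H)$. The second comparison is with collimators that permit interleaf motion.

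**Proposition 5.3** *Assume (1). If (3) is dropped, then w.h.p. $A$ has a decomposition with $O(n(1+\log_nH))$ shape matrices.*

*Proof.* Write the entries in base $b=\lfloor\sqrt n\rfloor$, using $O(1+\log_nH)$ digits. Let $\pi_{tv}$ be the probability that the coefficient of $b^t$ in an entry equals $v$. The number $X$ of such entries in a given row satisfies $\mathbb E2^X\le e^{n\pi_{tv}}$. Hence
$$\Pr\bigl(X>2n\pi_{tv}+(2d+2)\log n\bigr)\le n^{-2d-2}.$$
There are at most $m^2b\le n^{2d+1}$ choices of the row, $t$ and $v$, so w.h.p. none of these bounds is exceeded.

For each $t$ and each $v\ge1$, take $\lceil2n\pi_{tv}+(2d+2)\log n\rceil$ shapes of weight $vb^t$. In every row, let each of them expose at most one cell, so that each cell with digit $v$ is served once. Summing over $v$ gives $2n+o(n)$ shapes for each digit. ∎

The lower bound $nH/7$ in Lemma 4.5 uses only one row. So excluding interleaf motion changes the minimal beam-on time of $A$ by at most a constant factor, w.h.p. In contrast, for polynomially bounded $H$, it raises the number of shapes from $O(n)$ to $\Theta(n\log\log H)$.

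## 6 Conclusion and Further Research

Under (1), we have determined the minimal number of shape matrices for a uniformly random intensity matrix, including the leading constant. This number and the minimal beam-on time can be approached by the same decomposition, in polynomial time.

This supports the observation of [Boland et al., 2002] that a short beam-on time need not be paid for in set-ups. It does not explain the behavior of their particular solutions. Our results are asymptotic, and $\log\log H$ grows too slowly for them to predict the values for $10\times10$ matrices with fifteen levels.

We do not know whether *exactly* minimal beam-on time is compatible with $(1+o(1))\kappa n/2$ shapes. Lemma 4.5 controls the longest path only up to a small relative error, and an exact result would require control of all nearly longest paths. It would also be useful to treat correlated entries, which are closer to clinical data, and set-up times that depend on the distance traveled by the leaves.
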